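\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\val}{\operatorname{val}}
\newcommand{\e}{\mathbf e}
\newcommand{\reals}{\mathbb R}

\begin{document}

\title{Characterizing Strategic Value in Multi-Player Stochastic Games\\ without Axioms on Threats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider how to divide the gains from cooperation in discounted $n$-player stochastic games with transferable utility.
The Harsanyi--Shapley (HS) value and its dynamic extension HS-S average the threat powers of coalitions, and recent axiomatizations of both write those threat powers into an axiom.
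We prove that on finite games, for every $n\ge2$ and every discount factor below one, HS-S is the only value with four properties that mention neither threats nor zero-sum games.
It is efficient. It gives null players nothing. Paying two players the same outcome-dependent bonus changes their values equally. And no player gains by committing herself to a menu of programs, which may randomize and send private messages.
Additivity, symmetry and continuity are not assumed, and the four axioms are independent.
For $n\ge3$ and shift-invariant values, the third axiom can be weakened: each pair need only have some fixed sharing ratio under which they never disagree about a joint venture.
The characterization also holds for normal-form games, for finite partially observable and Bayesian games, and for measurable state spaces with finite actions and bounded rewards.
The competing extension, Coco-S, violates both the third and the fourth axiom for every $n\ge3$ and every positive discount factor.
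\end{abstract}

\section{Introduction}

Agents who can pay one another face an easy question about what to do and a hard one about who gets what.
They should follow a policy that maximizes total reward.
The accompanying side payments, however, require an assessment of what each agent's position is worth.
In a stochastic game \citep{Shapley1953b}, that position consists of the agent's actions, her rewards and her influence over future states.

The classical assessment is the Harsanyi--Shapley (HS) value \citep{Harsanyi1963,KN2021}.
It splits the players into two camps in every possible way, lets the camps play a zero-sum game over the difference of their total payoffs, and averages the resulting \emph{threat powers}.
\citet{Chen2026} study two extensions to stochastic games.
In HS-S the camps stay fixed for the whole future, while in Coco-S the HS formula is applied afresh at every state.
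The two agree for two players and can differ for three, and each is supported by an axiom that the other violates.

These axioms leave a basic question open.
The balanced threats axiom of \citet{KN2021}, which Chen et al.\ adapt for HS-S, is a statement about the very zero-sum games that appear in the formula.
The characterization of Coco-S rests on the same axiom in its one-shot form.
One may doubt that bargaining strength should be measured with exactly two camps, or that a camp should care about a payoff difference, or that its threats should last forever. The axiom assumes these things.
For two players, \citet{KK2013} derive the value from conditions on actions and payoffs alone.
With more players, their conditions become inconsistent once a mild dummy-player axiom is added \citep{Rach2019}.

We show that for any number of players the whole construction follows from efficiency, the null-player axiom, and two requirements that concern one or two players at a time.
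\emph{Equal stakes} says that two players who receive the same bonus, outcome by outcome, benefit from it equally.
\emph{No gain from commitment} says that a player cannot raise her value by tying her own hands.

The difficulty lies in the passage from two players to many.
With two players, the argument of Kalai and Kalai restricts a player to her minimax strategy.
With $n$ players she belongs to $2^{n-1}$ coalitions, whose optimal strategies ask different things of her, so no single commitment will do.
We show that efficiency and equal stakes imply a discrete wave equation for each player's value.
This identity bounds her value in any game by a combination of her values in auxiliary games.
In each auxiliary game at most one split into camps is still contested, and there a single commitment suffices.

\subsection{Contributions}
All games below have transferable utility and a fixed discount factor $\gamma\in[0,1)$.

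\begin{enumerate}
\item \textbf{A characterization of HS-S without axioms on threats.}
On finite stochastic games, HS-S is the unique value satisfying efficiency, null player, equal stakes and no gain from commitment (Theorem~\ref{thm:main}).
The one-state case characterizes the HS value of $n$-player normal-form games.
No axiom can be dropped, and for $n\ge3$ commitments must be allowed to send messages (Proposition~\ref{prop:indep}).

\item \textbf{Equal bargaining power as a conclusion.}
For shift-invariant values and $n\ge3$, equal stakes can be replaced by an ordinal condition that allows each pair its own fixed sharing ratio (Theorem~\ref{thm:ordinal}).
All the ratios are then forced to equal one. This is false for $n=2$.

\item \textbf{A comparison of HS-S and Coco-S.}
For every $n\ge3$ and $\gamma>0$, a three-state example shows that Coco-S can reward a player for discarding an action.
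It can also turn a common fine into a gain for one player and a loss for the other (Proposition~\ref{prop:coco}).

\item \textbf{Private information and infinite state spaces.}
Both characterizations hold for finite partially observable stochastic games, which include Bayesian games, when programs may also remember and receive reports.
They also hold on measurable state spaces with finite action sets and bounded rewards (Theorem~\ref{thm:ext}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Values of strategic games.}
The HS value combines the variable threats of \citet{Nash1953} with the value of \citet{Shapley1953a}, and is due to \citet{Harsanyi1963}.
\citet{KN2021}, building on \citet{KN2018}, characterize it for normal-form and Bayesian games by efficiency, null player, symmetry, additivity and balanced threats.
We keep the first two axioms and obtain the other three as consequences.
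\citet{KK2013} characterize the two-player case.
Our commitment axiom extends their monotonicity and redundancy axioms, and we borrow their idea of restricting a player to an optimal strategy.
We do not use their payoff dominance axiom, so the impossibility result of \citet{Rach2019} does not apply.
Axiomatizing $n$-player values at the level of moves and payoffs goes back to \citet{Selten1964}, who treats finite extensive-form games, and Harsanyi's value on them, with a longer list of postulates.
We have not compared that system with ours postulate by postulate.

\paragraph{Side payments in stochastic games.}
\citet{Sodomka2013} introduced Coco-$Q$ for two players, and \citet{KN2015} extended the Nash--Harsanyi--Shapley solution to $n$-player stochastic games.
The names HS-S and Coco-S, and the question of which axioms separate them, come from \citet{Chen2026}.
We do not use their uniqueness theorem for HS-S, whose five-axiom form is not correct as stated (Appendix~\ref{apx:wbt}).

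\paragraph{Equal-gains axioms.}
For games in characteristic-function form, the requirement that certain changes affect two players equally appears in \citet{Myerson1977}, \citet{Brink2001} and \citet{Casajus2011}.
\citet{CY2017} give an ordinal version, for which two players are also an exception.
Equal stakes is a strategic counterpart of these axioms, and Step~1 of our uniqueness proof follows their style of induction.
In that literature the worth of each coalition is given, whereas here it has to be derived.
The condition that partners never disagree about a venture recalls the syndicates of \citet{Wilson1968}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} defines games, HS-S and commitments.
Section~\ref{sec:main} gives the characterizations and the comparison with Coco-S.
Section~\ref{sec:ext} treats private information and infinite state spaces.
The appendices contain the remaining proofs.

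\section{Problem Setting and Preliminaries}\label{sec:prelim}

\subsection{Stochastic Games and Values}

Fix players $N=\{1,\dots,n\}$ with $n\ge2$, and a discount factor $\gamma\in[0,1)$.
A \emph{game} $G=(X,\mathbf A,P,\mathbf R)$ has a finite state set $X$, finite nonempty action sets $A_i$ with product $\mathbf A$, transition probabilities $P(x,\mathbf a,x')$, and expected stage rewards $\mathbf R(x,\mathbf a)\in\reals^n$.
Games that differ only in the names of actions are identified.
Normal-form games are the case $|X|=1$, $\gamma=0$.

Let $\e_i$ be the $i$-th unit vector of $\reals^n$.
For $w:X\times\mathbf A\to\reals$ and $\mathbf v\in\reals^n$, we write $G+w\mathbf v$ for the game with rewards $\mathbf R(x,\mathbf a)+w(x,\mathbf a)\mathbf v$.
A player is \emph{passive} if she has only one action, and \emph{null} if she is passive and all her rewards are zero.

A \emph{value} $\zeta$ assigns to each game $G$ and player $i$ a function $\zeta_i(G)\in\reals^X$, the worth of her position at each initial state.
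Equalities and inequalities between such functions are meant at every state.

\subsection{Threat Powers and HS-S}

For $I\subseteq N$, let $\bar I=N\setminus I$ and $A_I=\prod_{i\in I}A_i$, where $A_\emptyset$ is a singleton.
For $u:X\times\mathbf A\to\reals$, let $\val_I(G,u)$ be the value of the zero-sum stochastic game in which $I$ maximizes, and $\bar I$ minimizes, the discounted sum of $u$.
By \citet{Shapley1953b}, it is the fixed point of the monotone contraction
\begin{equation}\label{eq:shapley}
[Tv](x)=\max_{\pi\in\Delta(A_I)}\ \min_{\tau\in\Delta(A_{\bar I})}\ \mathbb E_{\mathbf a\sim\pi\otimes\tau}\Bigl[u(x,\mathbf a)+\gamma\sum_{x'}P(x,\mathbf a,x')v(x')\Bigr].
\end{equation}
Optimal mixed actions in these matrix games, taken at the fixed point, form optimal stationary strategies.

The \emph{threat power} of $I$ is
\[
\delta G(I)=\val_I(G,U_I),\qquad U_I=\sum_{j\in I}R_j-\sum_{j\notin I}R_j .
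\]
The minimax theorem gives $\delta G(\bar I)=-\delta G(I)$.
We write $W(G)=\delta G(N)$ for the largest attainable expected discounted total reward.

\begin{definition}[HS-S]
The HS-S value of player $i$ is
\begin{equation}\label{eq:hss}
h_i(G)=\sum_{I\ni i}c(|I|)\,\delta G(I),\qquad c(s)=\frac{(s-1)!\,(n-s)!}{n!}.
\end{equation}
\end{definition}

The weights in \eqref{eq:hss} are positive and sum to one.
On normal-form games, $h$ is the HS value.

\subsection{Commitments}

A player commits by replacing her actions with a menu of programs.
A program does only what she could have done herself: toss coins, take one of her actions, and send private messages that the others are free to ignore.

\begin{definition}[Commitment]\label{def:commit}
A \emph{commitment} $\sigma$ of player $k$ consists of a finite nonempty menu $A_k'$, finite nonempty message sets $M_l$ for $l\ne k$, and distributions
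\[
\sigma(x,b)\in\Delta\Bigl(A_k\times\prod_{l\ne k}M_l\Bigr),\qquad x\in X,\ b\in A'_k .
\]
In the game $G|\sigma$, player $k$ chooses $b\in A_k'$ and each $l\ne k$ chooses a map $f_l:M_l\to A_l$.
Rewards and transition probabilities at $x$ are those of $G$ under the joint action $(a_k,(f_l(m_l))_{l\neq k})$, averaged over $(a_k,m)\sim\sigma(x,b)$.
\end{definition}

When $M_l$ is a singleton, the action set of $l$ is again $A_l$.
The commitment is \emph{silent} if all $M_l$ are singletons.
Deleting some of one's own actions is a silent commitment.

\section{Characterizing Strategic Value}\label{sec:main}

\subsection{Four Axioms}

We impose the following conditions on a value $\zeta$, for every game $G$.

\begin{itemize}
\item[\textbf{A1}] \emph{Efficiency:} $\sum_i\zeta_i(G)=W(G)$.
\item[\textbf{A2}] \emph{Null player:} if $i$ is null, then $\zeta_i(G)=0$.
\item[\textbf{A3}] \emph{Equal stakes:} if $i\ne j$ and $G'=G+w(\e_i+\e_j)$ for some $w:X\times\mathbf A\to\reals$, then
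\[
\zeta_i(G')-\zeta_i(G)=\zeta_j(G')-\zeta_j(G).
\]
\item[\textbf{A4}] \emph{No gain from commitment:} $\zeta_k(G|\sigma)\le\zeta_k(G)$ for every commitment $\sigma$ of player $k$.
\end{itemize}

In A3 the bonus $w$ may take either sign.
The axiom does not say how much the two players gain, or what happens to the others.
In A4, the point is that a cooperative value already presumes that binding agreements can be made, so a commitment gives its author no new power.
A4 is also an incentive constraint.
If side payments are computed from a model of the agents' capabilities, a value that violates A4 pays some agent to restrict herself before the model is built.

\begin{theorem}[Characterization of HS-S]\label{thm:main}
Let $n\ge2$ and $\gamma\in[0,1)$.
A value on finite stochastic games satisfies A1--A4 if and only if it is HS-S.
The same holds on the class of games with any fixed finite state set.
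In particular, A1--A4 characterize the HS value on $n$-player normal-form games.
\end{theorem}

Appendix~\ref{apx:main} contains the proof. Its central identity follows from A1 and A3:
\begin{equation}\label{eq:exchange}
\zeta_i(G+w\e_k)+\zeta_i(G-w\e_k)=\zeta_i(G+w\e_i)+\zeta_i(G-w\e_i).
\end{equation}
Thus a stake of random sign is worth the same to $i$, on average, whether it falls on her or on another player.
Coalitions arise when \eqref{eq:exchange} is applied once for each $k\ne i$, because the $2^{n-1}$ sign patterns correspond to the $2^{n-1}$ coalitions containing $i$.

Axiom A4 can be split into parts in the manner of \citet{KK2013}.

\begin{corollary}[Monotonicity and invariance form]\label{cor:kk}
On finite games, HS-S is the unique value that satisfies A1--A3 and the following conditions for each player $k$.
\begin{enumerate}
\item[\textnormal{(i)}] Deleting actions of $k$ does not raise $\zeta_k$.
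\item[\textnormal{(ii)}] Giving $k$ an action that at each state acts as a lottery over her existing actions does not change $\zeta_k$.
\item[\textnormal{(iii)}] Letting $k$ attach private messages to her actions does not change $\zeta_k$. Here $k$ chooses $(a_k,m)$ directly in Definition~\ref{def:commit}.
\end{enumerate}
\end{corollary}

\begin{proof}
Every commitment is obtained by applying (iii), then (ii) once for each program, and then (i). So the conditions imply A4.
Conversely, all three operations are commitments, so none raises $h_k$.
After (ii) or (iii), a coalition containing $k$ can still use any of its former strategies, with fixed messages.
Hence its threat power does not fall, and neither does $h_k$.
\end{proof}

\subsection{Equal Bargaining Power}

Equal stakes compares the gains of two players and treats them alike.
Both features can be derived from the following two axioms when $n\ge3$.

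\begin{itemize}
\item \emph{Shift invariance:} $\zeta(G+t\e_i)=\zeta(G)+\frac{t}{1-\gamma}\e_i$ for every constant $t$.
\item \emph{Partnership:} there are numbers $r_{ij}>0$ for $i\ne j$, independent of the game and with $r_{ji}=1/r_{ij}$, such that passing from $G$ to $G+w(r_{ij}\e_i+\e_j)$ never strictly raises one of $\zeta_i,\zeta_j$ while strictly lowering the other at the same state.
\end{itemize}

Partnership asks that any two players have some way of splitting the proceeds of a venture under which they never disagree about undertaking it.

\begin{theorem}[Ordinal characterization]\label{thm:ordinal}
For $n\ge3$, HS-S is the unique value on finite stochastic games that satisfies A1, A2, A4, shift invariance and partnership.
\end{theorem}

\begin{proof}
HS-S is shift invariant (Appendix~\ref{apx:comply}), and A3 gives partnership with $r_{ij}=1$.
For the converse, it suffices by Theorem~\ref{thm:main} to derive A3.

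\textbf{Gains are proportional to shares.}
Let adding $w(r_{ij}\e_i+\e_j)$ change $\zeta_i$ and $\zeta_j$ at some state by $d_i$ and $d_j$.
With $w-(1-\gamma)t$ in place of $w$, the changes are $d_i-r_{ij}t$ and $d_j-t$.
These have opposite signs for $t$ strictly between $d_i/r_{ij}$ and $d_j$, so $d_i=r_{ij}d_j$. Therefore
\begin{equation}\label{eq:ratio}
\zeta_i-r_{ij}\zeta_j\ \text{ is unchanged by adding } w(r_{ij}\e_i+\e_j).
\end{equation}

\textbf{All ratios equal one.}
Take distinct players $i,j,k$.
For $\mathbf u\in\reals^n$, let $z(\mathbf u)$ be the value of the one-state game in which $i$ chooses between the rewards $\mathbf 0$ and $(1-\gamma)\mathbf u$ and everyone else is passive.
At $\mathbf u=t\e_i+s\e_j$, axioms A1 and A2 give $z_i+z_j=(t+s)^+$.
By \eqref{eq:ratio}, $z_i-r_{ij}z_j$ is the same there as at $(t-r_{ij}s)\e_i$, where A1 and A2 make it $(t-r_{ij}s)^+$. Hence
\[
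z_j(t\e_i+s\e_j)=\frac{(t+s)^+-(t-r_{ij}s)^+}{1+r_{ij}},
\]
and likewise with $k$ in place of $j$.
By \eqref{eq:ratio} again, $z_j-r_{jk}z_k$ is the same at $t\e_i+r_{jk}\e_j$, where $k$ is null, and at $t\e_i-\e_k$, where $j$ is null. So for all $t$,
\[
\frac{(t+r_{jk})^+-(t-r_{ij}r_{jk})^+}{1+r_{ij}}=r_{jk}\,\frac{(t+r_{ik})^+-(t-1)^+}{1+r_{ik}} .
\]
The left side is positive exactly when $t>-r_{jk}$, and the right side exactly when $t>-r_{ik}$.
Thus $r_{ik}=r_{jk}$, a number $\rho_k$ that depends only on $k$.
Since $\rho_i\rho_j=r_{ji}r_{ij}=1$ for every pair, we get $\rho_i^2=(\rho_i\rho_j)(\rho_i\rho_k)/(\rho_j\rho_k)=1$.
All ratios equal one, and \eqref{eq:ratio} is A3.
\end{proof}

\begin{rem}[Two players]
For $n=2$ and any $r>0$, the equations $\zeta_1+\zeta_2=W(G)$ and $\zeta_1-r\zeta_2=\val_{\{1\}}(G,R_1-rR_2)$ define a value that satisfies all the axioms of Theorem~\ref{thm:ordinal}, with A4 following from Lemma~\ref{lem:weaken}.
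None of these values with $r\neq1$ extends to three players under the same axioms.
\end{rem}

\subsection{Relationship to Coco-S}

A \emph{Coco-S value} \citep{Chen2026} is a function $\mathbf V:X\to\reals^n$ such that each $\mathbf V(x)$ is the HS value of the normal-form game with payoffs $\mathbf R(x,\mathbf a)+\gamma\sum_{x'}P(x,\mathbf a,x')\mathbf V(x')$.

\begin{proposition}[Coco-S violates A3 and A4]\label{prop:coco}
For every $n\ge3$ and $\gamma\in(0,1)$, Coco-S violates both A3 and A4 on three-state games in which it is unique.
\end{proposition}

\begin{proof}
We take $n=3$; further players can be added as null players.
At state $x$, player 3 either moves to state $z$ with rewards $\mathbf 0$ or moves to state $y$ with rewards $(6,-6,-6)$.
At $y$, player 1 chooses between the rewards $\mathbf 0$ and $(-6,6,-6)$, and play moves to $z$.
State $z$ is absorbing with zero rewards.
Then $\mathbf V(z)=\gamma\mathbf V(z)$, so $\mathbf V(z)=\mathbf 0$ and backward induction determines $\mathbf V$.

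At $y$, the only nonzero one-step threat powers are $6$ for $\{1,2\}$ and $-6$ for $\{3\}$. So $\mathbf V(y)=(1,1,-2)$.
At $x$, moving to $y$ is therefore worth $(6+\gamma,-6+\gamma,-6-2\gamma)$.
The only nonzero threat powers there are $6-2\gamma$ for $\{1,3\}$ and its negative for $\{2\}$. Hence
\[
\mathbf V(x)=(1-\gamma/3)\,(1,-2,1).
\]
If player 1 deletes her second action, then $\mathbf V(y)=\mathbf 0$ and $\mathbf V(x)=(1,-2,1)$. She gains $\gamma/3$, contrary to A4.

If instead players 1 and 2 are each fined $6$ when that action is used at $y$, its rewards become $(-12,0,-6)$.
Again $\mathbf V(y)=\mathbf 0$ and $\mathbf V(x)=(1,-2,1)$.
Player 1 gains $\gamma/3$ and player 2 loses $2\gamma/3$, contrary to A3.
\end{proof}

\subsection{Independence of the Axioms}

\begin{proposition}[Independence]\label{prop:indep}
For every $n\ge2$, none of A1--A4 follows from the other three.
For $n\ge3$, uniqueness fails if A4 is required only for silent commitments.
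\end{proposition}

Appendix~\ref{apx:indep} defines and checks the values in the following table.

\begin{center}
\begin{tabular}{lcccc}
\hline
\textbf{Value} & \textbf{A1} & \textbf{A2} & \textbf{A3} & \textbf{A4}\\
\hline
HS-S & \checkmark & \checkmark & \checkmark & \checkmark\\
Zero & $\times$ & \checkmark & \checkmark & \checkmark\\
Equal split & \checkmark & $\times$ & \checkmark & \checkmark\\
Shapley value of security levels & \checkmark & \checkmark & $\times$ & \checkmark\\
Pure threats & \checkmark & \checkmark & \checkmark & $\times$\\
Uncorrelated threats ($n\ge3$) & \checkmark & \checkmark & \checkmark & silent only\\
\hline
\end{tabular}
\end{center}

\section{Private Information and Infinite State Spaces}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses little about the dynamics, and it applies to two larger models.

\paragraph{Measurable games.}
Here $X$ is any measurable space and $P$ is a transition kernel. Action sets remain finite.
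Rewards and bonuses are bounded and measurable, and commitments are measurable in $x$.

\paragraph{Partially observable games.}
Here a finite game also specifies an initial distribution and observation maps $o_i:X\to O_i$.
Player $i$ sees only $o_i(x)$, and she recalls her own past observations and actions.
Signals about the actions of others can be stored in the state.
A value now assigns one number to each player, evaluated before play begins.
A player is \emph{passive} if she has one action and a constant observation map.

In the definition of $\val_I$, each camp pools the observations and actions of its members.
These zero-sum games have values, because they are uniform limits of their truncations, which are finite games with perfect recall.
Thus $W(G)$ is the optimum of a planner who sees all observations, and $h$ is again defined by \eqref{eq:hss}.
For $\gamma=0$ this is the Bayesian value of \citet{KN2021}.

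A commitment of $k$ may now also remember, receive reports, and withhold information from $k$ herself.
Besides $A_k'$ and the sets $M_l$, it has a finite memory set $Z$ with an initial element, finite nonempty report sets $Q_l$, and a map $g$ defined on $O_k$.
At each stage:
\begin{itemize}
\item Player $k$ sees $g(o_k(x))$ and chooses $b\in A_k'$. Each $l\ne k$ chooses a report $q_l\in Q_l$ and a map $f_l:M_l\to A_l$.
\item The program draws $(a_k,m,z')$ from a distribution that depends only on $(z,o_k(x),b,q)$. Then $(a_k,(f_l(m_l))_{l\neq k})$ is played in $G$, leading to $x'$.
\item The next state is $(x',z',m)$, of which $l\neq k$ observes $(o_l(x'),m_l)$.
\end{itemize}
The initial $m$ is fixed arbitrarily.
Singleton factors are dropped, so deleting actions is still a commitment.

\begin{theorem}[Extensions]\label{thm:ext}
For every $n\ge2$ and $\gamma\in[0,1)$, axioms A1--A4 characterize $h$ on measurable games and on finite partially observable games.
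For $n\ge3$, so do the axioms of Theorem~\ref{thm:ordinal}.
\end{theorem}

The proof is in Appendix~\ref{apx:ext}.
Only the efficiency axiom refers to pooled information, and only for the set of all players.
That each camp should be credited with its members' joint information is part of the conclusion.

\section{Conclusion and Future Work}

In discounted games with transferable utility, the two opposing camps, their payoff differences, their correlated minimax play and the Shapley weights all follow from four axioms on actions and rewards.
The same axioms decide between HS-S and Coco-S.
Among efficient values that give null players nothing, any departure from HS-S either rewards some player for restricting herself or divides some common bonus unequally.

Three questions remain.
For undiscounted games, near-optimal threats may need unbounded memory, so our finite programs do not settle uniqueness.
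Without transferable utility, it is not clear what should replace equal stakes.
Finally, a learned value satisfies the axioms only approximately.
Our proof sums over exponentially many games, and we do not know whether the distance from HS-S can be bounded by a polynomial in $n$ times the largest violation.

\appendix

\section{Proof of the Characterization of HS-S}\label{apx:main}

This appendix proves Theorem~\ref{thm:main}.
No construction in it changes the state set, so it also proves the statement for fixed $X$.

\subsection{Axiomatic Compliance of HS-S}\label{apx:comply}

\begin{lemma}[Commitment weakens one's own camp]\label{lem:weaken}
Let $\sigma$ be a commitment of a player $k\in I$. Let $u:X\times\mathbf A\to\reals$, and let $u^\sigma$ be its average as in Definition~\ref{def:commit}. Then $\val_I(G|\sigma,u^\sigma)\le\val_I(G,u)$.
\end{lemma}

\begin{proof}
Let $v=\val_I(G,u)$, and let $\tau_x$ be an optimal mixed action of $\bar I$ in \eqref{eq:shapley} at $v$.
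In $G|\sigma$, let $\bar I$ draw a joint action from $\tau_x$ and play the corresponding constant maps.
Every joint action of $I$ in $G|\sigma$ induces a lottery on $A_I$ that is independent of this draw.
Hence the operator $T'$ of the new game satisfies $T'v\le v$.
Since $T'$ is a monotone contraction, its fixed point is at most $v$.
\end{proof}

The map $I\mapsto\bar I\cup\{i\}$ permutes the coalitions containing $i$ and preserves $c(|I|)$.
Also $\delta G(\bar I\cup\{i\})=-\delta G(I\setminus\{i\})$. Therefore
\begin{equation}\label{eq:marginal}
h_i(G)=\tfrac12\sum_{I\ni i}c(|I|)\bigl[\delta G(I)-\delta G(I\setminus\{i\})\bigr].
\end{equation}
This is half the expected increment of $\delta G$ when $i$ joins her predecessors in a uniformly random order.

\textbf{Efficiency.} In each order the increments sum to $\delta G(N)-\delta G(\emptyset)=2W(G)$.

\textbf{Null player.} Moving a null player between camps does not change the zero-sum game, so all her increments vanish.

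\textbf{Equal stakes.} By \eqref{eq:hss}, $h_i-h_j$ involves only coalitions $I$ that contain exactly one of $i,j$. For these, adding $w(\e_i+\e_j)$ leaves $U_I$ unchanged.

\textbf{No gain from commitment.} Apply Lemma~\ref{lem:weaken} to each term of $h_k$ in \eqref{eq:hss}.

\textbf{Shift invariance.} Adding $t\e_i$ raises every increment of $i$ in \eqref{eq:marginal} by $2t/(1-\gamma)$ and leaves the increments of the other players unchanged.

\subsection{The Exchange Identity}

\begin{lemma}[Exchange identity]\label{lem:exchange}
Let $\zeta$ satisfy A1 and A3. Let $i\in N$ and $L\subseteq N\setminus\{i\}$, and let $w_k:X\times\mathbf A\to\reals$ for $k\in L$. Then
\[
\sum_{s\in\{\pm1\}^L}\zeta_i\Bigl(G+\sum_{k\in L}s_kw_k\e_k\Bigr)=\sum_{s\in\{\pm1\}^L}\zeta_i\Bigl(G+\sum_{k\in L}s_kw_k\e_i\Bigr).
\]
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:exchange} for every game, since we can then replace $\e_k$ by $\e_i$ for one $k$ at a time, holding the other signs fixed.
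For a function $F$ of games, put
\[
\square F=F(G+w\e_k)+F(G-w\e_k)-F(G+w\e_i)-F(G-w\e_i).
\]
Write $D_{jl}=\zeta_j-\zeta_l$. By A3, $D_{jl}$ is unchanged by adding $w(\e_j+\e_l)$.
By A1, $n\zeta_i=W+\sum_{j\ne i}D_{ij}$. We show that $\square$ annihilates each term.

The function $W$ depends only on total rewards, so $W(G\pm w\e_k)=W(G\pm w\e_i)$ and $\square W=0$.
Similarly, $D_{ik}(G\pm w\e_k)=D_{ik}(G\mp w\e_i)$, so $\square D_{ik}=0$.

Now let $j\ne i,k$. The games
\[
G-w\e_k,\qquad G+w\e_i,\qquad G+w\e_j,\qquad G+w(\e_i+\e_j+\e_k)
\]
are the corners of a parallelogram with sides $w(\e_i+\e_k)$ and $w(\e_j+\e_k)$.
The function $D_{ik}$ is invariant along the first side, and $D_{kj}$ along the second.
So each has alternating sum zero over the corners, and so does $D_{ij}=D_{ik}+D_{kj}$:
\[
D_{ij}\bigl(G+w(\e_i+\e_j+\e_k)\bigr)+D_{ij}(G-w\e_k)=D_{ij}(G+w\e_i)+D_{ij}(G+w\e_j).
\]
By A3 for the pair $i,j$, the first term equals $D_{ij}(G+w\e_k)$ and the last equals $D_{ij}(G-w\e_i)$. Hence $\square D_{ij}=0$.
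\end{proof}

\subsection{Option Games}\label{apx:option}

Fix a game $G$, a player $i$, a nonempty set $L\subseteq N\setminus\{i\}$, and a positive number $B\ge\sup_{x,\mathbf a}\sum_j|R_j(x,\mathbf a)|$.
Let $\hat G$ be the game in which $i$ chooses at each stage, along with her action, an \emph{option} $\omega\in\{0\}\cup L$.
Transitions ignore $\omega$. Rewards are those of $G$ if $\omega=0$, and are $\mathbf 0$ otherwise.
Put $w_k=B\cdot\mathbf 1[\omega=k]$, and for $s\in\{\pm1\}^L$ define
\[
G^s=\hat G+\sum_{k\in L}s_kw_k\e_k,\qquad H^s=\hat G+\sum_{k\in L}s_kw_k\e_i .
\]
Option $k$ thus cancels the stage rewards and pays $s_kB$ to one player: to $k$ in $G^s$, and to $i$ in $H^s$.
For each coalition $I$, every nonzero option makes $U_I$ equal to $B$ or to $-B$, whatever the state and actions.

\begin{lemma}[Threat powers in option games]\label{lem:option}
Let $G'$ be one of the games $G^s$ or $H^s$, and let $i\in I$.
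\begin{enumerate}
\item[\textnormal{(a)}] If some nonzero option gives $U_I=B$, then $\delta G'(I)=B/(1-\gamma)$. This remains true after any commitment by a player other than $i$.
\item[\textnormal{(b)}] Otherwise, $\delta G'(I)=\delta G(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|U_I|\le B$ in $G'$, and also after a commitment.
In case (a), player $i$ attains the upper bound by taking that option at every stage, using a constant map if she receives messages.
In case (b), every nonzero option gives $-B$.
Replacing it by $\omega=0$ does not lower the stage payoff and does not affect the transitions, so the nonzero options can be removed.
\end{proof}

\subsection{Uniqueness of HS-S Under the Axioms}\label{apx:unique}

Let $\zeta$ satisfy A1--A4, and put $\eta=\zeta-h$.
Since $h$ also satisfies the axioms, $\sum_j\eta_j=0$ in every game.
For the same reason $\eta$ satisfies A2, A3 and the identity of Lemma~\ref{lem:exchange}.

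For nonempty $K\subseteq N$, let $\mathcal G_K$ be the class of games in which all players outside $K$ are null. Then
\begin{equation}\label{eq:zero}
\eta_j(G)=0\ \text{ for } j\notin K,\qquad \sum_{j\in K}\eta_j(G)=0\qquad (G\in\mathcal G_K).
\end{equation}
In these games $\delta G(I)$ depends only on $I\cap K$.
We prove by induction on $|K|$ that $\eta$ vanishes on $\mathcal G_K$; the case $K=N$ is the theorem.
For $|K|=1$ this is \eqref{eq:zero}. Let $|K|\ge2$.

\medskip\noindent\textbf{Step 1: If $G\in\mathcal G_K$ and some $k\in K$ is passive, then $\eta(G)=0$.}
For $j\in K\setminus\{k\}$, player $k$ is null in the game $G-R_k(\e_j+\e_k)$.
This game lies in $\mathcal G_{K\setminus\{k\}}$, so $\eta$ vanishes on it.
By A3, $\eta_j(G)=\eta_k(G)$.
Thus $\eta_j(G)$ is the same for all $j\in K$, and \eqref{eq:zero} makes it zero.

\medskip
Now fix any $G\in\mathcal G_K$ and $i\in K$, and form the option games with $L=K\setminus\{i\}$. They all lie in $\mathcal G_K$.

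\medskip\noindent\textbf{Step 2: $\eta_i(G^s)\le0$ for every $s$.}
Let $S=\{i\}\cup\{k\in L:s_k=-1\}$.
For a coalition $I\ni i$, option $k$ gives $U_I=s_kB$ if $k\in I$, and $U_I=-s_kB$ if $k\notin I$.
So case (a) of Lemma~\ref{lem:option} applies unless $I\cap K=S$.

Fix $k\in L$, and let $C$ be whichever of $S$ and $K\setminus S$ contains $k$.
Let $(\pi_x)_{x\in X}$ be an optimal stationary strategy of $C$ in the zero-sum game defining $\delta G^s(C)$.
Let $k$ commit to a single program.
At state $x$, it draws a joint action of $C$ from $\pi_x$, plays the component of $k$, and sends each other member of $C$ her own component.
Players outside $C$ have singleton message sets.
The resulting game $G'$ lies in $\mathcal G_K$, and $k$ is passive in it.

We claim that $\delta G'(I)\ge\delta G^s(I)$ for every $I\ni k$.
\begin{itemize}
\item Suppose $I\cap K=C$. If the members of $C\setminus\{k\}$ obey their messages, then $C$ plays $\pi$, and its opponents have the same actions as in $G^s$. This guarantees $\delta G^s(C)=\delta G^s(I)$.
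\item Suppose $I\cap K\ne C$. Since $k\in I$, we also have $I\cap K\neq K\setminus C$. So neither $I$ nor $\bar I$ meets $K$ in exactly $S$. Lemma~\ref{lem:option}(a), applied to whichever of them contains $i$, gives $\delta G'(I)=\delta G^s(I)$.
\end{itemize}
Using A4, then Step 1, and then the claim together with \eqref{eq:hss}, we obtain
\begin{equation}\label{eq:chain}
\zeta_k(G^s)\ \ge\ \zeta_k(G')\ =\ h_k(G')\ \ge\ h_k(G^s).
\end{equation}
So $\eta_k(G^s)\ge0$ for all $k\in L$, and \eqref{eq:zero} gives $\eta_i(G^s)\le0$.

\medskip\noindent\textbf{Step 3: $\sum_s\eta_i(H^s)\ge\eta_i(G)$.}
Suppose first that $s_k=1$ for some $k$.
Let $i$ delete all her actions in $H^s$ except one that uses option $k$.
In the resulting game $H'\in\mathcal G_K$ she is passive, and the reward is always $B\e_i$.
By A4, Step 1 and Lemma~\ref{lem:option}(a),
\[
\zeta_i(H^s)\ \ge\ \zeta_i(H')\ =\ h_i(H')\ =\ \frac{B}{1-\gamma}\ =\ h_i(H^s).
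\]
So $\eta_i(H^s)\ge0$.

The one remaining pattern is $s=(-1,\dots,-1)$.
Deleting the nonzero options turns $H^s$ into $G$, so $\zeta_i(H^s)\ge\zeta_i(G)$ by A4.
Lemma~\ref{lem:option}(b) gives $h_i(H^s)=h_i(G)$. Hence $\eta_i(H^s)\ge\eta_i(G)$ for this pattern.

\medskip\noindent\textbf{Step 4: Conclusion.}
By Step 3, Lemma~\ref{lem:exchange} applied to $\hat G$, and Step 2,
\[
\eta_i(G)\ \le\ \sum_s\eta_i(H^s)\ =\ \sum_s\eta_i(G^s)\ \le\ 0 .
\]
This holds for every $i\in K$, so \eqref{eq:zero} forces $\eta(G)=0$. \qed

\section{Proof of the Extensions}\label{apx:ext}

We prove Theorem~\ref{thm:ext}.
The derivation of A3 in the proof of Theorem~\ref{thm:ordinal} uses only shifts and one-state games, so it applies in both models.
It remains to adapt Appendix~\ref{apx:main}.

\medskip\noindent\textbf{Measurable games.}
The value of a matrix game is a continuous function of the matrix.
Hence \eqref{eq:shapley}, with an integral in place of the sum, is a monotone contraction on bounded measurable functions.
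Each side's optimal mixed action of least Euclidean norm is a semialgebraic, and therefore Borel, function of the matrix.
So measurable optimal stationary strategies exist, the commitment in Step 2 is admissible, and Appendix~\ref{apx:main} applies unchanged.

\medskip\noindent\textbf{Partially observable games.}
The verification of A1--A3 and shift invariance is unchanged, since a null player now also has no information.
Lemma~\ref{lem:exchange} and Step 1 only alter rewards.
Three points need a new argument.

\emph{Lemma~\ref{lem:weaken}.}
Let $\tau$ be an $\varepsilon$-optimal strategy of $\bar I$ in $G$.
In $G|\sigma$, let $\bar I$ send fixed reports, ignore all messages, and follow $\tau$ by means of constant maps.
Every input to the program is then either fixed or available to $I$ in $G$, because $k\in I$.
So any strategy of $I$ in $G|\sigma$, combined with the program, can be simulated by $I$ in $G$ with private randomness.
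It earns at most $\val_I(G,u)+\varepsilon$, and $\varepsilon$ is arbitrary.

\emph{Lemma~\ref{lem:option}.}
The option games keep the states and observation maps of $G$, so the opposing camp never observes $\omega$.
Part (a) is unchanged.
For part (b), coalition $I$ can privately simulate any strategy while actually playing $\omega=0$.
This leaves the distribution of states and of the original actions unchanged, and it lowers no stage payoff.

\emph{The commitment in Step 2.}
Fix $T\ge1$. Let $\pi$ follow an optimal behavior strategy of $C$ in the $T$-stage truncation of its zero-sum game, and play a fixed joint action afterwards.
It guarantees $\delta G^s(C)-\varepsilon_T$, where $\varepsilon_T=2B\gamma^T/(1-\gamma)$.
Let $k$ commit to a single program, with $g$ constant.
The program asks the other members of $C$ for their observations and stores the reported history of the first $T$ stages, which takes finite memory.
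It draws joint actions from $\pi$, plays the component of $k$, and sends out the other components.
Players outside $C$ have singleton report and message sets.
Then $G'\in\mathcal G_K$, player $k$ is passive, and truthful reports with obedient play implement $\pi$.
The chain \eqref{eq:chain} now gives $\zeta_k(G^s)\ge h_k(G^s)-\varepsilon_T$, and we let $T\to\infty$.

Steps 3 and 4 go through as written. \qed

\section{Independence of the Axioms}\label{apx:indep}

We prove Proposition~\ref{prop:indep}.
All examples have one state, their values are given in units of $1/(1-\gamma)$, and players not mentioned are null.

\medskip\noindent\textbf{A1 and A2.}
The zero value satisfies every axiom except A1.
The equal split $\zeta_i=W/n$ satisfies every axiom except A2; here A4 is Lemma~\ref{lem:weaken} with $I=N$.

\medskip\noindent\textbf{A3.}
Take the Shapley value of the security levels $v(I)=\val_I(G,\sum_{j\in I}R_j)$. It satisfies A1 and A2.
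By Lemma~\ref{lem:weaken}, applied to the camp containing $k$, a commitment of $k$ weakly lowers $v(I)$ and weakly raises $v(I\setminus\{k\})$ for $I\ni k$. This gives A4.
Suppose player 1 chooses between the rewards $(0,0)$ and $(-1,-1)$, and player 2 is passive.
This value is then $(\frac12,-\frac12)$, while $h=(0,0)$.
By Theorem~\ref{thm:main} it violates A3.

\medskip\noindent\textbf{A4.}
Define $\underline\delta(I)$ like $\delta G(I)$, but with the maximum in \eqref{eq:shapley} restricted to pure joint actions.
Use $\frac12[\underline\delta(I)-\underline\delta(\bar I)]$ in place of $\delta G(I)$ in \eqref{eq:hss}.
This function is antisymmetric under complementation and equals $W(G)$ at $N$, so the proofs of A1--A3 in Appendix~\ref{apx:comply} apply.
In the matrix game $R_1=-R_2=\mathrm{diag}(1,2)$, the resulting value gives player 1 the amount $\frac12$, while $h_1=\frac23$. So it violates A4.

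\medskip\noindent\textbf{Messages.}
Repeat the last construction with the maximum restricted to products of individual mixed actions. Again A1--A3 hold.
After a silent commitment, each mixed action of $k$ is one she already had, and the other players' actions are unchanged.
So for $I\ni k$, $\underline\delta(I)$ weakly falls and $\underline\delta(\bar I)$ weakly rises. Hence A4 holds for silent commitments.

Let three players have binary actions, with $R_1=\mathbf 1[a_1=a_2\ne a_3]$ and $R_2=R_3=0$.
Each of $\{1,2\}$ and $\{1,3\}$ guarantees $\frac12$ with correlation and $\frac14$ without it.
No other coalition benefits from correlation, since $\{2,3\}$ attains its maximum $0$ by playing $a_2=a_3$.
Player 1 therefore receives $h_1-2\cdot\frac16\cdot\frac18\ne h_1$. \qed

\section{Weak Balanced Threats Does Not Suffice}\label{apx:wbt}

\citet[Appendix C]{Chen2026} state that HS-S is determined by efficiency, symmetry, null player, additivity and weak balanced threats.
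Their additivity concerns independent games played on the product of the state sets.
Their weak balanced threats axiom requires equal values when all nonempty proper coalitions have zero threat power at \emph{all} states.
These five axioms admit other values.

For $f_1,f_2,f_3\in\reals^X$, let $\kappa(f_1,f_2,f_3)$ be their third mixed central moment under the uniform distribution on $X$. Put
\[
\zeta_i=h_i+\sum_{j\in N}\bigl[\kappa(h_i,h_i,h_j)-\kappa(h_i,h_j,h_j)\bigr].
\]
The corrections sum to zero over $i$.
The correction of $i$ vanishes if $h_i=0$, and it equals that of $j$ if $h_i=h_j$.
Third central moments add over independent sums.
So $\zeta$ inherits all five axioms from $h$.

Now take three absorbing states and passive players, with $h_1=(0,0,3)$, $h_2=2h_1$, and all other players null.
The correction of player 1 is $-4$, so $\zeta\ne h$.
This $\zeta$ is not individually rational.
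It therefore does not refute their Theorem~3.1, which assumes individual rationality as well, but the proof given for that theorem goes through the five-axiom statement.

\end{document}
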